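# Stepwise knot deletion and variable selection in semiparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partial linear model, spline knots may be searched separately for each candidate set of explanatory variables, after which the values of a criterion are compared. We ask what this comparison measures when the search is stepwise. We consider nested candidates, Gaussian errors and covariates, an equally spaced design, and linear splines. The knots are obtained by backward deletion, applied to partial residuals and started with a knot at every design point. For $C_p$ with known variance, the differences between correct models are of order $n^{1/4}$ rather than of order one, and their limit is described by Lévy's Brownian motion. A penalty $c_n=o(n)$ per variable is consistent if and only if $c_n/n^{1/4}\to\infty$. For AIC, AICC, FPE and GCV, with the number of knots capped at a fixed fraction of $n$, the larger of two correct models is preferred with limiting probability $1/2$, even if a penalty $\log n$ per variable is added. Searching the knots once, under the largest model, restores consistency for every $c_n\to\infty$ with $c_n=o(n)$.

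*Keywords:* AICC; Backward deletion; Lévy's Brownian motion; Partial linear model; Regression spline

## 1. Introduction

The comparison of nested parametric regression models is well understood. Two correct models differ in their criterion values by a random amount of order one. As a result, AIC chooses the true order with limiting probability above 0.71 (Shibata, 1976; Woodroofe, 1982), and any penalty that diverges more slowly than $n$ is consistent (Nishii, 1984).

Shi and Tsai (1999) extended the AICC of Hurvich and Tsai (1989) to partial linear models. Their procedure has two levels. Knots are chosen for each set of explanatory variables, and the sets are then compared through the resulting criterion values. Their theory concerns exact minimization over a small family of knot sets. For computation they recommend taking knots from the order statistics by stepwise placement and deletion, following Friedman and Silverman (1989) and He and Shi (1996); see also Stone et al. (1997). They argue that, when few knots are needed, a criterion should treat the parametric component much as it treats a parametric regression. They also record a referee's proposal to charge 2 per spline coefficient and $\log n$ per variable, in order to estimate the order consistently.

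Related work includes Simonoff and Tsai (1999) on AICC for linear smoothers, and Bunea (2004) and Xie and Huang (2009) on consistent variable selection. Cattaneo et al. (2018) allow a prescribed basis of dimension proportional to $n$, and Kang (2021) allows a search over the number of series terms. The instability of discrete searches was stressed by Breiman (1996), and its effect on degrees of freedom was studied by Tibshirani (2015) and by Mikkelsen and Hansen (2018). We know of no earlier limit theory for the difference between the criterion values reached by two stepwise knot searches.

In this paper we study that difference for a fully specified two-level procedure, based on linear splines and backward deletion from partial residuals (Section 2). For Gaussian data on an equally spaced design, we show that the parametric picture fails (Section 3). The search itself produces noise of order $n^{1/4}$, which overwhelms both the likelihood ratio and a $\log n$ penalty. In particular, the referee's criterion is inconsistent when it is used in this procedure. We also give a simple remedy. Limiting probabilities of correct selection are computed in Section 4, and Section 5 contains concluding remarks.

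## 2. Model selection for semiparametric models

### 2.1. The true model

The data are generated from

$$Y=X\beta_0+h_0+\varepsilon,\tag{2.1}$$

where $X$ is an $n\times P$ matrix, $h_0=(h_0(T_1),\dots,h_0(T_n))'$ and $\varepsilon\sim \mathrm N(0,\sigma_0^2I)$. The candidate of order $p$, $1\le p\le P$, uses the matrix $X_p$ of the first $p$ columns. The true order $p_0$ is the index of the last nonzero entry of $\beta_0$. We take $P$ and $\beta_0$ to be fixed, with $q=P-p_0\ge1$.

### 2.2. Linear splines and backward deletion

Let $T_i=i/n$, and call the indices $i$ *sites*. Write $d_j'f=f_{j-1}-2f_j+f_{j+1}$. The linear splines with knot set $S\subset\{2,\dots,n-1\}$ form the space

$$V_S=\{f\in R^n: d_j'f=0\text{ for all } j\in\{2,\dots,n-1\}\setminus S\},$$

of dimension $N=|S|+2$. Let $H_S$ be the orthogonal projection onto $V_S$, and let $Q_S=I-H_S$.

For a vector $y$, the *cost* of a knot $j\in S$ is $\|Q_{S\setminus\{j\}}y\|^2-\|Q_Sy\|^2$. Backward deletion starts with all knots and repeatedly removes the cheapest one, ties going to the smallest index. The resulting sequence of knot sets is the *path* of $y$. We write $S_\theta(y)$ for the first set on the path that has no knot of cost at most $\theta$.

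### 2.3. The criteria

Let $\mathrm{RSS}(S,p)$ be the residual sum of squares from the joint regression of $Y$ on $X_p$ and $V_S$. We allow an additional penalty $c_n$ per variable, with $0\le c_n=o(n)$. The first type of criterion takes $\sigma_0^2$ to be known and fixes $\gamma>0$:

$$\mathrm{IC}(S,p)=\mathrm{RSS}(S,p)/\sigma_0^2+\gamma(N+p)+c_np.\tag{2.2}$$

Mallows' $C_p$ has $\gamma=2$ and $c_n=0$. The second type does not involve $\sigma_0^2$:

$$\mathrm{IC}(S,p)=n\log\{\mathrm{RSS}(S,p)/n\}+a_n(N+p)+c_np.\tag{2.3}$$

Here $a_n(k)$ is one of

$$2(k+1),\qquad \frac{2n(k+1)}{n-k-2},\qquad n\log\frac{n+k}{n-k},\qquad -2n\log(1-k/n),$$

which correspond to AIC, AICC, FPE and GCV. The referee's proposal is AIC with $c_n=\log n-2$.

### 2.4. Selection procedure

For each $p$, let $\tilde\beta_p$ be the least squares coefficient of $X_p$ in a pilot fit that uses a linear spline with $K_n$ equally spaced knots. Form the partial residuals $y_p=Y-X_p\tilde\beta_p$, and choose a knot set $\hat S_p$ by one of two rules.

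**Rule I**, for criterion (2.2). Delete knots as long as a deletion does not raise $\|Q_Sy_p\|^2/\sigma_0^2+\gamma N$. That is, $\hat S_p=S_{\gamma\sigma_0^2}(y_p)$.

**Rule II**, for criterion (2.3). Fix $\bar\rho\in(0,1)$. Among the sets on the path of $y_p$ with $N\le\bar\rho n$, take one that minimizes $n\log\|Q_Sy_p\|^2+a_n(N+p)$.

Finally, refit all coefficients jointly, put $\mathrm{IC}(p)=\mathrm{IC}(\hat S_p,p)$, and let $\hat p$ minimize $\mathrm{IC}(p)$.

## 3. The asymptotic behavior of the selected order

We make three assumptions.

**Assumption 1.** The $i$th row of $X$ is $g(T_i)'+\xi_i'$. The $\xi_i$ are iid $\mathrm N(0,\Sigma)$ and independent of $\varepsilon$, and $\Sigma$ is positive definite.

**Assumption 2.** The function $h_0$ and the components of $g$ have bounded second derivatives on $[0,1]$.

**Assumption 3.** $n^{1/4}\le K_n\le n^{1/2}$.

The following heuristic explains the rate. An irrelevant variable moves each partial residual by about $n^{-1/2}$. This reverses about $n^{1/2}$ nearly tied decisions of the search. A global minimum is a continuous function of the data, but the value reached by a stepwise search can jump when a decision is reversed. The jumps have random signs, so their sum is of order $n^{1/4}$.

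Let $W$ be Lévy's Brownian motion on $R^q$, the centered Gaussian field with $W(0)=0$ and $E\{W(u)-W(v)\}^2=\|u-v\|$. Let $G_1,\dots,G_q$ be iid standard normal and independent of $W$. Put $v_0=0$ and $v_j=(G_1,\dots,G_j,0,\dots,0)'$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and Rule I is used. There is a constant $\kappa\in(0,\infty)$, depending only on $\gamma$, such that*

$$n^{-1/4}\big(\mathrm{IC}(p_0+j)-\mathrm{IC}(p_0)-jc_n\big)_{j=1}^q\ \xrightarrow{d}\ \kappa\,\big(W(v_j)\big)_{j=1}^q .$$

*Moreover, $\Pr(\hat p<p_0)\to0$.*

**Proof.** See Appendix E.

**Corollary 1.** *Under the conditions of Theorem 1, if $c_n/n^{1/4}\to c<\infty$, then*

$$\hat p-p_0\ \xrightarrow{d}\ \arg\min_{0\le j\le q}\{\kappa W(v_j)+cj\}.$$

*Furthermore, $\Pr(\hat p=p_0)\to1$ if and only if $c_n/n^{1/4}\to\infty$.*

**Proof.** The minimizer is almost surely unique, so the first assertion follows from Theorem 1. For the second, note that $\Pr\{\kappa W(v_1)+c<0\}>0$ for every finite $c$, and pass to subsequences. ∎

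Thus all penalties $c_n=o(n^{1/4})$ lead to the same limiting distribution of $\hat p-p_0$. That distribution depends only on $q$.

The next theorem covers AICC and the other criteria that do not require $\sigma_0^2$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and Rule II is used.*

(1) *If $c_n=o(n^{1/4})$, then $\Pr\{\mathrm{IC}(p')<\mathrm{IC}(p)\}\to1/2$ whenever $p_0\le p<p'\le P$.*

(2) *If $c_n=O(n^{1/4})$, then $\limsup\Pr(\hat p=p_0)<1$.*

(3) *If $c_n\ge n^{1/4+\epsilon}$ for some $\epsilon>0$, then $\Pr(\hat p=p_0)\to1$.*

**Proof.** See Appendix F.

The difficulty comes from repeating the search, as the last theorem shows.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Under either rule, let $\check p$ minimize $\mathrm{IC}(\hat S_P,p)$, so that all orders share the knots found for the largest model. If $c_n\to\infty$, then $\Pr(\check p=p_0)\to1$.*

**Proof.** See Appendix F.

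## 4. Limiting probabilities of correct selection

Under Rule I with $c_n=o(n^{1/4})$, the probability of selecting $p_0$ tends to

$$\pi_q=\Pr\{W(v_1)>0,\dots,W(v_q)>0\}.$$

By symmetry, $\pi_1=1/2$. The formula for bivariate normal orthant probabilities gives

$$\pi_2=\frac14+\frac1{\pi^2}\int_0^{\pi/2}\arcsin\frac{1+\cos\phi-\sin\phi}{2\sqrt{\cos\phi}}\,d\phi\approx0.36 .$$

Also, $\pi_q\to0$ as $q\to\infty$. Indeed, given $G_1,G_2,\dots$, the correlation of $W(v_j)$ and $W(v_k)$ lies between 0 and $(\|v_j\|/\|v_k\|)^{1/2}$, which tends to zero as $k\to\infty$. We can therefore find arbitrarily many nearly independent signs among the $W(v_j)$.

Table 1 compares these limits with those for parametric regression.

**Table 1.** Limiting probability of selecting the true order with $C_p$

| Setting | Penalty per variable | $q=1$ | $q=2$ | $q\to\infty$ |
|---|---|---|---|---|
| Parametric regression | $2$ | 0.84 | 0.79 | 0.71 |
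| Parametric regression | $\log n$ | 1 | 1 | 1 |
| Rule I, separate searches | $2$ or $\log n$ | 0.50 | 0.36 | 0 |
| Rule I, one search | $\log n$ | 1 | 1 | 1 |

## 5. Discussion

Our results do not contradict the theorems of Shi and Tsai (1999), whose summability condition excludes the family of all knot sets. Both of our rules retain a positive fraction of the knots, so the premise that few knots are used also fails. The results show that, for the procedure of Section 2.4, the order should not be chosen by comparing separate searches under the usual penalties. One search under the largest model is cheaper, and it is consistent with a $\log n$ penalty.

We have not treated forward placement, splines of higher degree, random $T_i$, or the updating of $\beta$ within the search. For Rule II we have not obtained the full limiting distribution, and the consistency threshold is determined only up to a factor $n^\epsilon$.

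Several ingredients have familiar counterparts. The rate $n^{1/4}$ and the Brownian limit arise from counting threshold crossings, as in Kiefer (1967) and Kim and Pollard (1990). The localization is a form of stabilization (Penrose and Yukich, 2001). Lemma 1 is a discrete version of bounds of Ciesielski (1966), and Lemma 3 is in the spirit of Wegner (1981).

## Appendix A. The localization of the deletion path

Throughout, $c$ and $C$ are positive constants that may change from line to line, and "w.h.p." means with probability tending to one. The vector $Z$ is $\mathrm N(0,I_n)$. We write $N_\theta(y)$, $r_\theta(y)$ and $\mathrm{RSS}_\theta(y)$ for the dimension, residual vector and residual sum of squares of $y$ at $S_\theta(y)$. Thresholds lie in a fixed range $[\theta_1,\theta_2]\subset(0,\infty)$, on which constants may depend.

Deletion can be run on any interval of sites. The path is unchanged when a linear function is added to $y$, and $S_\theta(sy)=S_{\theta/s^2}(y)$. On $L$ sites, every set up to $S_\theta$ has residual sum of squares at most $\theta L$. The cost of $j\in S$ is $z_j^2$, where

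$$z_j=w_j'y,\qquad w_j=H_Sd_j/\|H_Sd_j\|,\qquad |z_j|\ge|d_j'H_Sy|/\sqrt6 .\tag{A.1}$$

**Lemma 1.** *Let $y\in R^L$, $L\ge2$, and $M=\max_k k^{-1}\sum_{i\le k}|y_i|$. For every $S$, the fit $f=H_Sy$ satisfies $|f_1|\le13M$ and $|f_2|\le112M$. Also,*

$$\theta|S_\theta(y)|\le18\{\|y\|^2-\mathrm{RSS}_\theta(y)\}.\tag{A.2}$$

**Proof.** Let $1=\nu_0<\dots<\nu_m=L$ be the knots and end points. Put $l_k=\nu_k-\nu_{k-1}$ and $l_0=l_{m+1}=0$. The hat functions $B_k$ have a tridiagonal Gram matrix $A$ with

$$A_{k-1,k}=(l_k^2-1)/(6l_k)\le l_k/6,\qquad A_{kk}\ge(l_k+l_{k+1})/3 .$$

We have $f_1=\sum_kt_kB_k'y$, where $At=(1,0,\dots,0)'$. Downward induction from $k=m$ gives

$$(4l_k+3l_{k+1})|t_k|\le2l_k|t_{k-1}|,\qquad k\ge1,$$

and then $l_1|t_0|\le4$. Hence $|t_k|$ is nonincreasing and $l_{k+1}|t_k|\le4(2/3)^k$. In addition, $t_0=(H_S)_{11}\le1$. The kernel $\sum_k t_kB_k$ therefore has a nonincreasing majorant with sum at most 13. Summation by parts gives $|f_1|\le13M$.

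If $l_1=1$, the sites $2,\dots,L$ are fitted separately, and $|f_2|\le26M$. If $l_1\ge2$, then $A_{01}\ge l_1/8$, $A_{00}\le l_1$ and $|B_0'y|\le l_1M$. The first normal equation gives $|f_{\nu_1}|\le112M$, and $f_2$ lies between $f_1$ and $f_{\nu_1}$.

For (A.2), write $f=\sum\alpha_kB_k$. Removing the three terms with indices $k-1,k,k+1$ removes the knot $\nu_k$. Its cost is thus at most $3\sum_{|j-k|\le1}\alpha_j^2A_{jj}$. Diagonal dominance gives $\sum_j\alpha_j^2A_{jj}\le2\|f\|^2$, so the costs sum to at most $18\|f\|^2$. At $S_\theta$ each cost exceeds $\theta$. ∎

Let $I$ be an interval containing $a\pm2$. Let $M_a$ be the largest average of $|y_i|$ over a subinterval of $I$ that ends at $a-1$ or starts at $a+1$. We call $a$ a *barrier* of $I$ if

$$|y_a|>140(M_a+\sqrt{\theta_2}).$$

While $a-1,a,a+1$ are knots, the sites to the left of $a$, the site $a$, and the sites to its right are fitted separately. Lemma 1 and (A.1) then show that these three knots cost more than $\theta_2$. Consequently they survive up to $S_{\theta_2}$, and each piece between barriers follows its own path.

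A barrier of $I$ is also a barrier of every subinterval containing $a\pm2$. Define the window $I_i^R=[i-R,i+R]\cap[1,n]$, and let $I\supset I_i^R$. Suppose that, on each side on which $I$ extends beyond the window, $I$ has a barrier at distance between 2 and $R-2$ from $i$. Then the runs on $I$ and on $I_i^R$ agree on the stretch around $i$ that is bounded by these barriers or by the ends of $I$.

Call $[a,b]$ *calm* if every average of $|Z_i|$ over an interval ending at $a-1$ or starting at $b+1$ is at most 2.

**Lemma 2.** (1) *Fix $C_0$, and let $J\subset I$ have $R$ sites. With probability at least $1-Ce^{-c\sqrt R}$, some site of $J$ is a barrier of $I$ for every $y$ with $\|y-Z\|_\infty\le C_0$.*

(2) *Divide the sites into intervals of a fixed length. To each attach an event of probability $\omega_n\ge n^{-2/3}$ that depends only on the $Z_i$ in that interval. W.h.p., at least $cn\omega_n$ intervals are calm and have their event.*

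**Proof.** Calmness depends only on data outside the interval. By the maximal inequality for sample means, it has probability at least $(1-E|Z_1|/2)^2>1/3$. Restricting the averages to lengths at most $w$ changes the event with probability at most $Ce^{-cw}$.

For (1), take $w=\lfloor\sqrt R\rfloor$ and place about $\sqrt R/2$ disjoint stretches of $2w+1$ sites in $J$. Independently, and with probability at least $c$, the center $a$ of a stretch is calm in the restricted sense and satisfies $|Z_a|>C_0+140(2+C_0+\sqrt{\theta_2})$. If such a center is calm, it is the required barrier.

For (2), take $w=\lceil\log^2n\rceil$. The restricted count has mean at least $cn\omega_n$ and variance at most $Cwn\omega_n$. Chebyshev's inequality completes the proof. ∎

Call $y$ *$(\theta,\eta)$-critical* on $I$ if, at some step of its path on $I$, two of the $|z_j|$ differ by at most $2\eta$, or one of them is within $\eta$ of $\sqrt\theta$. If $y$ is not critical, then the run on $I$ satisfies

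$$S_{\theta'}(y^*)=S_\theta(y)\quad\text{whenever}\quad\|y^*-y\|_I+|\sqrt{\theta'}-\sqrt\theta|\le\eta,\tag{A.3}$$

where $\|\cdot\|_I$ is the Euclidean norm on $I$. For $\mathcal E\subset R^n$, let $\mathcal E^+$ be its closed neighborhood of radius one in the maximum norm.

**Lemma 3.** *If $I$ has $L$ sites, then for every Borel set $\mathcal E$,*

$$\Pr\{Z\in\mathcal E,\ Z\text{ is }(\theta,\eta)\text{-critical on }I\}\le CL^5\eta\,\{\Pr(Z\in\mathcal E^+)+e^{-cL}\}.$$

**Proof.** Fix an interior site $j$ of $I$. Let $\varphi$ be the unit vector that is proportional to $|i-j|$ on $I$ and vanishes elsewhere. Then $\|\varphi\|_\infty\le CL^{-1/2}$. Whenever $j\in S$, the restriction of $\varphi$ to $I$ belongs to $V_S$. Hence (A.1) gives $w_k'\varphi=0$ for $k\ne j$ and $w_j'\varphi\ge cL^{-3/2}$.

Write $Z=Z^\circ+s\varphi$, where $s\sim\mathrm N(0,1)$ is independent of $Z^\circ$. Consider the run in which $j$ may not be deleted. Its sets, and its statistics $z_k$ for $k\ne j$, depend only on $Z^\circ$. It coincides with the actual run for as long as $j$ survives. Given $Z^\circ$, the values of $s$ that involve $j$ in a near tie therefore lie in at most $CL^2$ intervals of length $CL^{3/2}\eta$.

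Choose $c$ so that $\|s\varphi\|_\infty\le1/2$ for $|s|\le c\sqrt L$. For such $s$, the event $Z\in\mathcal E$ forces $Z^\circ$ to be within $1/2$ of $\mathcal E$. This has probability at most $C\Pr(Z\in\mathcal E^+)$. For larger $|s|$, the density of $s$ is at most $e^{-cL}$. Summing over $j$ proves the lemma. ∎

## Appendix B. The effect of small perturbations

Let $R_n$ be a power of two in $[\log^3n,2\log^3n)$. Let $\Theta$ be the grid whose square roots divide $[\sqrt{\theta_1},\sqrt{\theta_2}]$ into $n$ equal parts. Let $\mathcal L$ be the span of $h_0$ and the components of $g$, evaluated at the design points. For a fixed $C_0$, call $y=Z+\mu+e$ *admissible* if

$$\mu\in\mathcal L,\qquad\|\mu\|_\infty\le C_0,\qquad\max_j|d_j'\mu|\le C_0n^{-2},\qquad\|e\|_\infty\le n^{-1}\log n .$$

**Lemma 4.** *W.h.p. the following holds for every admissible $y$ and every set $S$ on its path between $S_{\theta_1}(y)$ and $S_{\theta_2}(y)$. For some $\theta\in\Theta$,*

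$$|S\,\triangle\,S_\theta(Z)|+\|Q_Sy-r_\theta(Z)\|_1+\big|\|Q_Sy\|^2-\mathrm{RSS}_\theta(Z)\big|\le\log^Cn .$$

**Proof.** By Lemma 2, w.h.p. every interval of $R_n-3$ sites contains a barrier common to all admissible $y$. All residuals under consideration are then at most $CR_n^{1/2}$.

The set $S$ lies between $S_\theta(y)$ and $S_{\theta'}(y)$ for adjacent grid points $\theta$ and $\theta'$. On each window $I_i^{R_n}$, the vector $y$ is within $n^{-1}\log^Cn$ of $Z$ plus a linear function. Choose $\eta=n^{-1}\log^Cn$ larger than this distance plus the grid spacing.

Suppose that $Z$ is not $(\theta,\eta)$-critical on the window. By (A.3), the sets $S_\theta(y)$, $S_{\theta'}(y)$ and $S_\theta(Z)$ agree on the stretch around $i$. Hence $S$ agrees with them there, and the two residuals at $i$ differ by at most $\eta$.

By Lemma 3, each window is critical with probability at most $n^{-1}\log^Cn$. Windows whose centers are congruent modulo $2R_n+1$ are independent. Apply Bernstein's inequality in each residue class, and take a union bound over the classes and over $\Theta$. W.h.p., for every $\theta\in\Theta$, at most $\log^Cn$ windows are critical. Summing over sites gives the result. ∎

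A *pair at angle $\delta$* consists of $Z$ and $Z^*=Z\cos\delta+\tilde Z\sin\delta$, where $\tilde Z$ is an independent copy of $Z$. Such a pair is exchangeable.

**Lemma 5.** *For a pair at angle $\delta\in[1/n,\pi/2]$, w.h.p.*

$$\max_{\theta\in\Theta}\{|\mathrm{RSS}_\theta(Z^*)-\mathrm{RSS}_\theta(Z)|+|N_\theta(Z^*)-N_\theta(Z)|\}\le(n\delta)^{1/2}\log^Cn .$$

**Proof.** W.h.p. each difference is a sum over $i$ of terms computed from the runs on $I_i^{R_n}$. These terms are bounded by $CR_n$, and they have mean zero by exchangeability. Except with probability $O(n^{-10})$, the two vectors differ on a window by at most $\delta\log^Cn$. By (A.3) and Lemma 3, each term therefore has variance at most $\delta\log^Cn$. Apply Bernstein's inequality as in Lemma 4. ∎

## Appendix C. The reduction to white noise

Rescaling $Y$ and applying a triangular transformation to $X$ preserve the procedure and $p_0$. We may thus assume that $\sigma_0=1$ and $\Sigma=I$. Write $X=g+\Xi$.

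We first record some uniform bounds. Fix $\rho<1$ and a set $S$ with $N\le\rho n$. The squared distance from $Z$ to $V_S+\mathcal L$ is chi-square with $\nu\ge cn$ degrees of freedom. The same is true of the squared distance from any column of $(\varepsilon,\Xi)$ to the span of $V_S$, $\mathcal L$ and the other columns. We have $\Pr(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$, and there are fewer than $2^n$ sets. Hence w.h.p., for all such $S$ and all admissible $y$,

$$\|Q_Sy\|^2\ge cn,\qquad X'Q_SX\ge cnI,\qquad\mathrm{RSS}(S,P)\ge cn.\tag{C.1}$$

The number of sets with $N\le\rho n$ is $e^{b(\rho)n}$, where $b(\rho)$ is arbitrarily small for small $\rho$ and large $n$. The chi-square tail bound therefore also gives, for every $\epsilon>0$ and all sufficiently small $\rho$, w.h.p.

$$\|Q_Sy\|^2\ge(1-\epsilon)n\quad\text{for all admissible } y \text{ and all } S \text{ with } N\le\rho n.\tag{C.2}$$

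**Lemma 6.** (1) *For fixed $\theta>0$, w.h.p. $cn\le N_\theta(y)\le(1-c)n$ for all admissible $y$.*

(2) *There are $\underline\rho>0$ and $\theta_1<\theta_2$ such that, w.h.p. and for all admissible $y$, we have $N_{\theta_2}(y)<\underline\rho n$ and $N_{\theta_1}(y)>\bar\rho n$, and Rule II applied to $y$ chooses $N\ge\underline\rho n$.*

**Proof.** (1) By Lemma 4 it suffices to treat $y=Z$. Lemma 2(2) supplies $cn$ barriers, which gives the lower bound. If $j-2,\dots,j+2$ are all knots, the cost of $j$ is $(d_j'Z)^2/6$. This quantity is at most $\theta$ in a positive fraction of disjoint groups of five sites. Each such group must lose a knot.

(2) For large $n$, all four penalties satisfy $0\le a_n(k)\le3(k+1)$ when $k\le n/4$. By (A.2), we can fix $\theta'\ge90$ such that w.h.p. $m=|S_{\theta'}(Z)|\le\min(\bar\rho,1/4)n/2$. By (A.2) again,

$$n\log\{\mathrm{RSS}_{\theta'}(Z)/n\}+a_n(m+2+p)\le-5m+3m+o_p(n).$$

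By part (1), this is at most $-cn$ w.h.p. Lemma 4 transfers the bound to every admissible $y$. By (C.2), no set with $N<\underline\rho n$ does as well when $\underline\rho$ is small.

Since $\|y\|^2\le Cn$, inequality (A.2) gives $N_{\theta_2}(y)<\underline\rho n$ for large $\theta_2$. Finally, $\mathrm{RSS}_{\theta_1}(y)\le\theta_1n$, so (C.1) gives $N_{\theta_1}(y)>\bar\rho n$ for small $\theta_1$. ∎

Under Rule I, take $\theta_1=\theta_2=\gamma$ and define

$$\Gamma(y)=\mathrm{RSS}_\gamma(y)+\gamma N_\gamma(y).$$

Under Rule II, take the constants of Lemma 6(2). Let $\mathrm{RSS}^{(N)}(y)$ be the residual sum of squares at the set of dimension $N$ on the path, and define

$$\Gamma(y)=\min_{\underline\rho n\le N\le\bar\rho n}\big[n\log\{\mathrm{RSS}^{(N)}(y)/n\}+a_n(N)\big].$$

Up to $S_{\theta_2}$, each step changes $\mathrm{RSS}^{(N)}$ by at most $\theta_2$. Lemmas 4 and 5 can therefore be used to compare two paths at equal values of $N$. Together with (C.1), they show under either rule that w.h.p.

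$$|\Gamma(y)-\Gamma(Z)|\le\log^Cn,\qquad|\Gamma(Z^*)-\Gamma(Z)|\le(n\delta)^{1/2}\log^Cn,\tag{C.3}$$

for all admissible $y$ and for a pair at angle $\delta$.

**Lemma 7.** *There are independent arrays $\varepsilon$, $\Xi^*$ (of size $n\times P$) and $\zeta\in R^P$, with iid standard normal entries, that have the following property. Let $u_p=(\zeta_1,\dots,\zeta_p,0,\dots,0)'$ and*

$$Z_p=(\varepsilon-n^{-1/2}\Xi^*u_p)\big/(1+\|u_p\|^2/n)^{1/2}.$$

*Then, for $p\ge p_0$,*

$$\mathrm{IC}(p)=\Gamma(Z_p)+c_np+O_p(\log^Cn),\qquad X'Q_{\hat S_p}y_p=O_p(\sqrt n).\tag{C.4}$$

*For $p<p_0$, w.h.p. $\mathrm{IC}(p)\ge\mathrm{IC}(p_0)+cn$.*

**Proof.** Let $Q_0$ be the residual projection of the pilot spline space. Put $\hat e=Q_0\varepsilon/\|Q_0\varepsilon\|$ and $\zeta=\Xi'\hat e$. With an independent $\zeta^*\sim\mathrm N(0,I_P)$, put

$$\Xi^*=\Xi+\hat e(\zeta^*-\zeta)'.$$

Conditioning on $\varepsilon$ verifies the stated joint distribution.

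By Assumptions 2 and 3, the norms of $Q_0h_0$ and $Q_0g$ are bounded. Hence

$$X'Q_0X=nI+O_p(\sqrt n),\qquad X'Q_0(h_0+\varepsilon)=\sqrt n\,\zeta+O_p(1).$$

For $p\ge p_0$ it follows, after padding with zeros, that

$$\tilde\beta_p-\beta_0=n^{-1/2}u_p+O_p(n^{-1}).$$

The entries of $\varepsilon$, $\Xi$, $\Xi^*$ and $\sqrt n\,\hat e$ are uniformly $O_p(\sqrt{\log n})$. Thus w.h.p. $y_p$ is an admissible perturbation of $Z_p$, which is $\mathrm N(0,I_n)$ given $\zeta$.

Next we bound $X'Q_{\hat S_p}y_p$. By Lemma 4, it suffices to bound $X'r_\theta$ uniformly in $\theta\in\Theta$, where $r_\theta=r_\theta(Z_p)$. We split $X$ into three parts.

- The vector $r_\theta$ sums to zero on each piece between barriers, and $g$ is Lipschitz. So $\|g'r_\theta\|\le\log^Cn$.
- We have $\|\Xi-\Xi^*\|=O_p(1)$ and $\|r_\theta\|\le\|Z_p\|$. So $(\Xi-\Xi^*)'r_\theta=O_p(\sqrt n)$.
- Given $\zeta$, write $\Xi^*=Z_pv'+\Xi^\perp$. Here $\|v\|=O_p(n^{-1/2})$, and $\Xi^\perp$ is independent of $Z_p$, with iid centered normal rows of covariance at most $I$. The first term contributes $O_p(\sqrt n)$. The increments of $r_\theta$ are orthogonal, so $(\Xi^\perp)'r_\theta$ is a martingale in $\theta$ given $Z_p$ and $\zeta$. By Doob's inequality, its maximum is $O_p(\sqrt n)$.

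This proves the second part of (C.4). By (C.1) and Lemma 6, the joint refit changes the residual sum of squares by $O_p(1)$. Also, $a_n(N+p)-a_n(N)=O(1)$ for $N\le\bar\rho n$. The first part now follows from (C.3).

Finally, let $p<p_0$. Absorb the omitted columns into $h_0$ and $\varepsilon$. The model of order $p$ is then correct, with error variance $s^2>1$. The preceding argument applies to $y_p/s$, with some standard normal vector $Z$. Up to $o_p(n)$, the value $\mathrm{IC}(p)$ equals $\Gamma(Z)+n\log s^2$ under Rule II. Under Rule I it equals

$$s^2\,\mathrm{RSS}_{\gamma/s^2}(Z)+\gamma N_{\gamma/s^2}(Z)\ \ge\ \Gamma(Z)+(s^2-1)\mathrm{RSS}_{\gamma/s^2}(Z).$$

The inequality holds because the deletions between the thresholds $\gamma/s^2$ and $\gamma$ cannot raise $\mathrm{RSS}+\gamma N$. The last term is at least $cn$ by Lemma 6(1) and (C.1). Comparing both $Z$ and $Z_{p_0}$ with an independent vector in (C.3) gives $\Gamma(Z)-\Gamma(Z_{p_0})=o_p(n)$. ∎

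Given $\zeta$, the vectors $Z_p$ and $Z_{p'}$ form a pair at an angle $\delta$ that satisfies

$$\sqrt n\,\delta\to\|u_p-u_{p'}\|.\tag{C.5}$$

## Appendix D. A lower bound for the noise of the search

We first exhibit a near tie whose two outcomes have different values.

**Lemma 8.** *For $0<\theta_1\le\theta_2$, there are $L\ge560$, an open ball $\mathcal U\subset R^L$ and a linear hyperplane $\Pi$ through its center with the following properties. For $y\in\mathcal U\setminus\Pi$, the set $S_\theta(y)$ has two knots and does not depend on $\theta\in[\theta_1,\theta_2]$. The ranges of $\mathrm{RSS}_\theta(y)$ on the two sides of $\Pi$ are a positive distance apart.*

**Proof.** On the sites $-\ell,\dots,\ell$, let

$$y_i=0\ \ (i\le-1),\qquad y_0=\alpha,\qquad y_1=1,\qquad y_i=3\ \ (i\ge2),$$

with $\alpha$ near $\sqrt5-2$. This vector is a spline whose knots are exactly $-1,0,1,2$. By (A.1) and continuity, for all nearby data the other knots are deleted first, at arbitrarily small cost.

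Let $\ell\to\infty$. A fit with knots among these four and with bounded residual sum of squares must have tails that approach the constants 0 and 3. With at most one knot this is impossible, so the residual sum of squares diverges. With two or more knots, it converges to the minimum over splines that have these constant tails.

In the limit, the costs of deleting $-1,0,1,2$ are

$$\alpha^2,\qquad(1-2\alpha)^2/5,\qquad(1+\alpha)^2/5,\qquad4 .$$

The first two cross at $\alpha=\sqrt5-2$, where they are the smallest. The limiting fits after a second deletion are as follows.

| Remaining knots | $(f_0,f_1)$ | Residual sum of squares |
|---|---|---|
| $\{0,2\}$ | $(0,3/2)$ | $\alpha^2+1/4$ |
| $\{1,2\}$ | $(0,0)$ | $\alpha^2+1$ |
| $\{-1,2\}$ | $(1,2)$ | $(1-\alpha)^2+1$ |
| $\{0,1\}$ | $(0,3)$ | $\alpha^2+4$ |
| $\{-1,1\}$ | $(3/2,3)$ | $(3/2-\alpha)^2+4$ |

If $-1$ is deleted first, the search proceeds to $\{0,2\}$. If $0$ is deleted first, it proceeds to $\{1,2\}$. The two residual sums of squares differ by $3/4$.

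Multiply the data by a constant $\lambda>0$ with $2\lambda^2<\theta_1$. Then take $\ell$ so large that the strict comparisons above persist and any further deletion costs more than $\theta_2$. By the intermediate value theorem, some $\alpha$ near $\sqrt5-2$ gives an exact tie. Take a small ball around this vector. In that ball, the tie $|z_{-1}|=|z_0|$ defines a linear hyperplane. ∎

**Lemma 9.** *Under either rule, if a pair has $\sqrt n\,\delta\to t>0$, then for every $x>0$,*

$$\limsup\Pr\{|\Gamma(Z^*)-\Gamma(Z)|\le xn^{1/4}\}\le Cx/\sqrt t .$$

*The constant $C$ does not depend on $x$ or $t$.*

**Proof.** Divide the sites into slots of length $L+2$, and discard the first and last slots. Call a slot *active* if

- it is calm;
- its two end values of $Z$ lie in $(D,2D)$; and
- its $L$ interior values lie in the ball concentric with $\mathcal U$ of half the radius, within distance $\delta$ of $\Pi$.

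Let $b$ bound the coordinates on $\mathcal U$. For any $y$ with $\|y-Z\|_\infty\le1$, each end site $a$ of an active slot has $M_a\le b+3+2D/L$. Since $L\ge560$, both ends are barriers when the constant $D$ is large. By Lemma 2(2), there are w.h.p. at least $cn\delta$ active slots.

Condition on $Z$, and on $\tilde Z$ outside the interiors of the active slots. Let $\chi_k$ be the value of $\mathrm{RSS}_{\theta_1}$ when deletion is run on $Z^*$ in the interior of the $k$th active slot. The $\chi_k$ are conditionally independent. Each interior falls in $\mathcal U$ on either side of $\Pi$ with probability at least $c$.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If each of $m$ independent variables puts mass at most $1-c$ on every interval of length $\epsilon$, then their sum puts mass at most $C(1+x/\epsilon)/\sqrt{cm}$ on every interval of length $x$. By Lemma 8, the sum $\chi=\sum_k\chi_k$ therefore falls in any given interval of length $x$ with conditional probability at most

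$$C(1+x)/\sqrt{n\delta}.\tag{D.1}$$

W.h.p. we have $\|Z^*-Z\|_\infty\le1$ and $\|Z^*\|^2\le2n$, all active interiors of $Z^*$ lie in $\mathcal U\setminus\Pi$, and Lemma 6 holds for $Z^*$. On this event, the active slots complete their deletions by $S_{\theta_1}$ and remain unchanged up to $S_{\theta_2}$. They retain a fixed number of knots and do not affect the other pieces.

Under Rule I, $\Gamma(Z^*)$ is therefore $\chi$ plus a quantity fixed by the conditioning. Under Rule II,

$$\mathrm{RSS}^{(N)}(Z^*)=A_N+\chi\le2n\qquad(\underline\rho n\le N\le\bar\rho n),$$

where the $A_N$ are fixed by the conditioning. In both cases, on this event, $\Gamma(Z^*)$ is an increasing function of $\chi$ with slope at least $1/2$. The inequality in the lemma thus confines $\chi$ to an interval of length $4xn^{1/4}$. Now apply (D.1). ∎

## Appendix E. The Proof of Theorem 1

The assertion about $p<p_0$ follows from Lemma 7. For the other assertion we condition on $\zeta$ and study the variables $\Gamma(Z_p)$.

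Run deletion with threshold $\gamma$ on the window $I_i^R$. Let $\psi_i^R(y)$ be the squared residual at $i$, plus $\gamma$ if $i$ is a knot. Then $0\le\psi_i^R\le CR$, and w.h.p.

$$\Gamma(Z)=2\gamma+\sum_i\psi_i^{R_n}(Z).$$

For a pair with $\sqrt n\,\delta\to t>0$, put $\Delta_i^R=\psi_i^R(Z^*)-\psi_i^R(Z)$. This variable has mean zero.

*Step 1: truncation.* We claim that, for large $n$ and $R\le R_n$,

$$E(\Delta_i^{2R}-\Delta_i^R)^2\le C\delta e^{-c\sqrt R}.\tag{E.1}$$

Let $\mathcal E=\{y:\psi_i^{2R}(y)\ne\psi_i^R(y)\}$. Lemma 2(1) gives $\Pr(Z\in\mathcal E^{++})\le Ce^{-c\sqrt R}$. The event that $\|Z\|_\infty$ or $\|\tilde Z\|_\infty$ exceeds $\log n$ has probability at most $Cne^{-(\log n)^2/2}$. It is negligible in (E.1), because $\sqrt R\le C\log^{3/2}n$.

Outside that event, $\|Z^*-Z\|_\infty\le1$, so the difference in (E.1) vanishes unless $Z\in\mathcal E^+$. Moreover, on $I=I_i^{2R}$,

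$$\|Z^*-Z\|_I\le\eta:=\delta(1+\|\tilde Z\|_I).$$

Condition on $\tilde Z$. If $Z$ is $(\gamma,\eta)$-critical on neither window, the difference is at most $C\sqrt R\,\eta$. Otherwise it is at most $CR$. By Lemma 3, the probability that $Z$ is critical and lies in $\mathcal E^+$ is at most $CR^5\eta e^{-c\sqrt R}$. Averaging over $\tilde Z$ proves (E.1).

The terms in (E.1) are $4R$-dependent in $i$. Summing their standard deviations over dyadic values of $R$ gives, for $R$ a power of two,

$$\Big\{E\Big(\sum_i(\Delta_i^{R_n}-\Delta_i^R)\Big)^2\Big\}^{1/2}\le\epsilon_R\,(n\delta)^{1/2},\qquad\epsilon_R\to0\ \text{ as } R\to\infty.\tag{E.2}$$

*Step 2: variances for fixed $R$.* By (A.1), the bounded functions $\psi_i^R$ and $\psi_k^R$ are quadratic polynomials on the cells of a finite arrangement of hyperplanes. Consider the segment from $Z$ to $Z^*$ as $\delta\to0$.

It meets two distinct hyperplanes with probability $o(\delta)$. The event that it meets none contributes $O(\delta^2)$ to $E\Delta_i^R\Delta_k^R$. It meets a given hyperplane with probability asymptotic to a constant times $\delta$. In that case the crossing point is asymptotically normal on the hyperplane, and $\Delta_i^R\Delta_k^R$ converges to the product of the two jumps there.

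Hence $E\Delta_i^R\Delta_k^R/\delta$ has a limit. Away from the ends of the sample, the limit depends only on $k-i$, and it vanishes for $|k-i|>2R$. Therefore

$$\mathrm{Var}\Big(\sum_i\Delta_i^R\Big)\Big/(n\delta)\to\kappa_R^2$$

for a constant $\kappa_R\ge0$ that depends only on $R$ and $\gamma$. By (E.2), the sequence $\kappa_R$, taken along powers of two, converges to a finite limit $\kappa$.

*Step 3: normality.* For fixed $R$, take any linear combination over $p>p_0$ of the variables $\psi_i^R(Z_p)-\psi_i^R(Z_{p_0})$. These combinations are centered, bounded and $2R$-dependent in $i$. By Lemma 3, their absolute means are $O(n^{-1/2})$. Every fixed cumulant of their sum is therefore $O(n^{1/2})$. After division by $n^{1/4}$, the cumulants of order three or more tend to zero.

The limit is thus Gaussian. By Step 2 and (C.5), the difference between its coordinates $p$ and $p'$ has variance $\kappa_R^2\|u_p-u_{p'}\|$. Letting $R\to\infty$ and using (E.2), we obtain, given $\zeta$,

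$$n^{-1/4}\big(\Gamma(Z_p)-\Gamma(Z_{p_0})\big)_{p>p_0}\ \xrightarrow{d}\ \kappa\,\big(W(u_p-u_{p_0})\big)_{p>p_0},$$

where $u_p-u_{p_0}$ is identified with its last $q$ coordinates. Lemma 9 excludes $\kappa=0$. The vectors $u_{p_0+j}-u_{p_0}$ have the joint distribution of the $v_j$. Integrating over $\zeta$ and applying (C.4) completes the proof. ∎

## Appendix F. The Proofs of Theorems 2 and 3

**Proof of Theorem 2.** For $p_0\le p<p'$, let $D_n=\Gamma(Z_{p'})-\Gamma(Z_p)$. By (C.4),

$$\mathrm{IC}(p')-\mathrm{IC}(p)=D_n+(p'-p)c_n+O_p(\log^Cn).$$

Given $\zeta$, exchangeability shows that $D_n$ is exactly symmetric about zero. Let $t=\|u_{p'}-u_p\|$, which is almost surely positive. By Lemma 9 and (C.5), for every $x>0$,

$$\liminf\Pr(D_n<-xn^{1/4}\mid\zeta)\ge\tfrac12(1-Cx/\sqrt t).$$

The same bound holds for $D_n>xn^{1/4}$.

Letting $x\to0$ and applying Fatou's lemma proves (1). For (2), take $p=p_0$ and $p'=p_0+1$, and fix $x>\limsup c_n/n^{1/4}$. The lower bound is at least $1/4$ for large $t$, and such values of $t$ have positive probability. For (3), relations (C.3) and (C.5) give $D_n=O_p(n^{1/4}\log^Cn)=o_p(c_n)$. Orders below $p_0$ are excluded by Lemma 7. ∎

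**Proof of Theorem 3.** Let $S=\hat S_P$, and let $\hat\beta$ be the least squares estimator of order $P$ with these knots. By (C.1), Lemma 6 and (C.4),

$$\hat\beta-\tilde\beta_P=(X'Q_SX)^{-1}X'Q_Sy_P=O_p(n^{-1/2}).$$

Hence $\hat\beta-\beta_0=O_p(n^{-1/2})$. Now

$$\mathrm{RSS}(S,p)-\mathrm{RSS}(S,P)=\min_\beta\,(\beta-\hat\beta)'X'Q_SX(\beta-\hat\beta),$$

where the minimum is over vectors that vanish after coordinate $p$.

For $p\ge p_0$, the choice $\beta=\beta_0$ shows that this difference is $O_p(1)$. For $p<p_0$, it is w.h.p. at least $cn$, by (C.1). Also, w.h.p. $cn\le\mathrm{RSS}(S,P)\le Cn$. Under either criterion, the values of $\mathrm{IC}(S,p)-c_np$ therefore differ by $O_p(1)$ among correct orders, while each incorrect order exceeds them by at least $cn$. Since $c_n\to\infty$ and $c_n=o(n)$, the result follows. ∎
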